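# On testing mean proportionality in many regions at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent pairs of independent $p$-dimensional normal vectors with identity covariance, and the null hypothesis that the two means are proportional within every pair. We show that the smallest total squared distance from this hypothesis that can be detected uniformly is of order $n^{3/4}\sqrt p$, although the degrees of freedom suggest $\sqrt{np}$. The likelihood ratio $\chi^2$-test detects distances of order $n\sqrt p$, and no test that uses only the $n$ likelihood ratio statistics improves this order by more than a power of $\log n$. For the hypothesis that $n$ mean matrices of size $p\times q$ have rank at most $r$, the minimax rate is $n^{1-1/(2r+2)}\sqrt{pq}$, with constants depending only on $r$ and the error level. We also determine how these rates depend on the signal strength.

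## 1. Introduction

Suppose that in each of $n$ independent regions we observe independent vectors $X_i\sim \mathrm N(\mu_{1i},I_p)$ and $Y_i\sim \mathrm N(\mu_{2i},I_p)$, where $p\ge2$. We wish to test whether $\mu_{1i}$ and $\mu_{2i}$ are linearly dependent in every region, with slopes that may differ between regions. In genetic colocalization, a region is a locus and the two vectors measure the associations of $p$ variants with two traits (Plagnol et al., 2009; Patel et al., 2024). The hypothesis then says that proportional colocalization holds throughout a set of loci.

In one region, the likelihood ratio statistic $R_i$ is the smaller eigenvalue of $(X_i\;Y_i)^T(X_i\;Y_i)$. Katiyar and Zhao (2021) prove that its null distribution is stochastically dominated by $\chi^2_{p-1}$; see also Schott (1984) and Guggenberger et al. (2012). Hence the test that compares $\sum_iR_i$ with $\chi^2_{n(p-1)}$ is valid. Their simulations also show that $R_i$ falls well below $\chi^2_{p-1}$ when the signal is weak or $p$ is large. This deficit accumulates over regions. We ask how much of the lost power can be recovered, either by recalibrating the $R_i$ or by using other statistics.

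It is convenient to allow more traits and higher ranks. Let
$$Z_i=M_i+G_i,\qquad i=1,\dots,n,$$
be $p\times q$ matrices, where $p\ge q>r\ge1$ and all entries of the $G_i$ are independent standard normal. Write $\lambda_1(M)\ge\dots\ge\lambda_q(M)$ for the eigenvalues of $M^TM$. Then $d_j(M)=\sum_{l>j}\lambda_l(M)$ is the squared Frobenius distance from $M$ to the matrices of rank at most $j$. Put
$$D=\sum_{i=1}^n d_r(M_i),\qquad R_i=d_r(Z_i).$$
The null hypothesis is $H_0:D=0$, and proportionality is the case $q=2$, $r=1$.

Let $\Theta_\kappa$ be the set of parameters with $\lambda_r(M_i)\ge\kappa$ for every $i$, so that $\kappa=0$ imposes no restriction. Under proportionality, $\lambda_1(M_i)$ is the noncentrality parameter of Katiyar and Zhao. Fix $0<\alpha<1/2$. Let $\rho(\kappa)$ be the infimum of the $\rho$ for which some test of $D=0$ against $D\ge\rho$ has both error probabilities at most $\alpha$ on $\Theta_\kappa$. Define $\rho_R(\kappa)$ in the same way for tests, possibly randomized, that use only $R_1,\dots,R_n$.

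For a linear hypothesis, the corresponding rate is the square root of the degrees of freedom (Ingster and Suslina, 2003). Blanchard et al. (2018) show that convex hypotheses can be much harder: for an orthant, the rate is nearly linear in the dimension. Our null set is not convex. For a single matrix, Thépaut and Verzelen (2021) identify $\sqrt{pq}$ as the resolution of squared singular values, using unbiased estimators of spectral polynomials. Guggenberger et al. (2019) and Hoekstra and Windmeijer (2026) reduce the conservativeness of a single test through critical values that depend on larger eigenvalues. These works do not give the rate for $n$ matrices, and we know of no earlier determination of it.

Our first result limits every possible improvement and shows that the limit is attained.

**Theorem 1.** *For all $n\ge1$, $p\ge q>r\ge1$ and $\kappa\ge0$,*
$$\rho(\kappa)\asymp\sqrt{npq}\,\Big[1+\min\big\{n^{1/(2r+2)},\ \sqrt{pq}/\kappa\big\}^r\Big],$$
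*with constants depending only on $r$ and $\alpha$. The upper bound is attained by one test that does not depend on $\kappa$ and has level $\alpha$ on all of $H_0$. For $\kappa=0$,*
$$\rho(0)\ge\frac{1-2\alpha}{180(r+1)^4}\,\sqrt{pq}\;n^{1-1/(2r+2)} .\tag{1}$$

For proportionality this gives $\rho(0)\asymp n^{3/4}\sqrt p$. The second result shows that the likelihood ratio statistics lose a further power of $n$, however they are combined.

**Theorem 2.** *Let $q=2$, $r=1$ and $\bar\rho=\sqrt{np}+n\min(\sqrt p,\,p/\kappa)$. For all $n\ge1$, $p\ge2$ and $\kappa\ge0$,*
$$\frac{c\,\bar\rho}{\log^7(en)}\le\rho_R(\kappa)\le C\bar\rho,$$
*where $c,C>0$ depend only on $\alpha$. The upper bound is attained by comparing $\sum_iR_i$ with the $(1-\alpha)$ quantile of $\chi^2_{n(p-1)}$.*

The lower bound covers every rule for combining the regional $\chi^2$ p-values, including rules that are not monotone. It does not cover rules that also use $\lambda_1(Z_i)$, to which only Theorem 1 applies. We remove the logarithmic factor for $p=3$ and $\kappa=0$ in Section 6, but do not know whether it can be removed in general.

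## 2. Distribution of the likelihood ratio statistic

Throughout, $m=\sqrt{pq}$, $k=r+1$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants $c,C$ depend only on $r$ and $\alpha$. We use two standard tail bounds. If $W\sim\chi^2_p(\omega)$, with noncentrality $\omega$, then (Birgé, 2001)
$$P\big\{|W-p-\omega|>2\sqrt{(p+2\omega)x}+2x\big\}\le2e^{-x}.\tag{2}$$
Also, with probability at least $1-2e^{-t^2/2}$, all singular values of a standard normal $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ (Davidson and Szarek, 2001).

**Lemma 1.** *Let $Z=M+G$ and $0\le j\le r$. There is a random variable $\xi\ge0$ with $P(\xi>x)\le Ce^{-cx}$ such that*
$$\tfrac12d_j(M)-m\xi\le d_j(Z)-p(q-j)\le\tfrac32d_j(M)+m\xi .$$

*Proof.* By rotation, take $M$ diagonal with decreasing nonnegative entries. We have $d_j(Z)=\min_Q\|ZQ\|^2$ over orthogonal projections $Q$ of rank $q-j$. With $\Delta=G^TG-pI_q$,
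$$\|ZQ\|^2-p(q-j)=\|MQ\|^2+2\langle MQ,G\rangle+\operatorname{tr}(Q\Delta).$$
The last term is at most $|\operatorname{tr}\Delta|+j\|\Delta\|_{\rm op}$ in absolute value.

Let $M'$ be $M$ with its first $j$ diagonal entries set to zero, so $\|M'\|^2=d_j(M)\le\|MQ\|^2$. The matrix $MQ-M'$ has rank at most $2j$, has norm at most $2\|MQ\|$, and vanishes below row $q$. Therefore $|\langle MQ,G\rangle|\le\|MQ\|\zeta$, where
$$\zeta=|\langle M',G\rangle|/\|M'\|+2\sqrt{2j}\,\|G_0\|_{\rm op}.$$
Here $G_0$ is the top $q\times q$ block of $G$, and $0/0=0$. Since $2\|MQ\|\zeta\le\frac12\|MQ\|^2+2\zeta^2$, both inequalities hold with $m\xi=2\zeta^2+|\operatorname{tr}\Delta|+j\|\Delta\|_{\rm op}$. The tail bound follows from the two bounds above and $q\le m$. ∎

For the rest of this section let $q=2$ and $r=1$. Write $\nu=p-1$, let $\gamma$ be the $\chi^2_\nu$ density, and let $P_\omega$ be the null law of $R=d_1(Z)$ when $\lambda_1(M)=\omega$. We may take $\|\mu_1\|^2=\omega$ and $\mu_2=0$. Then $W=\|X\|^2\sim\chi^2_p(\omega)$. Because $Y$ is spherically symmetric, the law of $R$ given $W$ does not depend on $\omega$, and we can compute it at $\omega=0$.

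In that case the eigenvalues $x>y$ of $Z^TZ$ have density proportional to $\gamma(x)\gamma(y)(x-y)$ (Muirhead, 1982, Corollary 3.2.19). Moreover $W=x\cos^2\phi+y\sin^2\phi$ for an independent uniform angle $\phi$. Given $(x,y)$, the density of $W$ is thus $1/\{\pi\sqrt{(x-w)(w-y)}\}$ on $(y,x)$. Write $x-y=(x-w)+(w-y)$ and integrate over $x$. The density of $R$ given $W=w$ is then proportional to
$$\gamma(y)\big\{A_-(w-y)^{1/2}+A_+(w-y)^{-1/2}\big\},\quad 0<y<w,\qquad A_\pm=\int_0^\infty t^{\pm1/2}\gamma(w+t)\,dt .$$
This is an exact counterpart of the approximate density given the larger eigenvalue in Muirhead (1978).

For $w>\nu$, put
$$z=\frac{y-\nu}{\sqrt\nu},\qquad u=\frac{\sqrt\nu}{w-\nu},\qquad b=\frac{A_+}{A_-(w-\nu)} .$$
The conditional density becomes $f_w/N$, where $N=\int f_w$ and
$$f_w(y)=\gamma(y)\big\{(1-uz)^{1/2}+b(1-uz)^{-1/2}\big\}1\{uz<1\}.\tag{3}$$
We claim that, for $u\le1$,
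$$0\le b\le2u,\qquad |N-1|\le\int|f_w-\gamma|\le10u.\tag{4}$$

To see this, note that $-(\log\gamma)'\ge(w-\nu)/(2w)$ on $[w,\infty)$. The density proportional to $t^{-1/2}\gamma(w+t)$ therefore has a decreasing ratio to the gamma density with shape $1/2$ and rate $(w-\nu)/(2w)$. Comparing means gives $A_+/A_-\le w/(w-\nu)$, so $b\le u^2+u/\sqrt\nu\le2u$.

Next, $\int\gamma\,|(1-uz)_+^{1/2}-1|\le u\int\gamma|z|\le\sqrt2\,u$. Since $\gamma$ decreases on $[\nu,\infty)$, we have $\gamma(y)\le2/(w-\nu)$ when $uz\ge1/2$. Splitting at $uz=1/2$ gives $\int_{uz<1}\gamma(1-uz)^{-1/2}\le3\sqrt2$. As $7\sqrt2<10$, this proves (4).

In particular, $P_\omega\to\chi^2_\nu$ in total variation as $\omega\to\infty$ with $p$ fixed.

## 3. Proof of the minimax lower bound

Put $\eta=(1-2\alpha)/2$ and
$$\bar\kappa=\min\big\{1,\ \max(\kappa/m,\ n^{-1/(2k)})\big\}.$$
The rate in Theorem 1 is within a factor two of $m\sqrt n\,\bar\kappa^{-r}$. It suffices to find null and alternative priors on $\Theta_\kappa$ whose data distributions have $\chi^2$-divergence at most $e^{\eta^2}-1$. Their total variation distance is then at most $\eta<1-2\alpha$.

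We first recall the usual bound for a linear hypothesis. Let $M_i$ be block diagonal, with a large fixed multiple of $I_r$ as its first block. The second block is zero under the null and has independent entries $\pm s$ under the alternative. There are $n'=n(p-r)(q-r)\ge nm^2/k^2$ such entries, and the divergence is $\cosh(s^2)^{n'}-1\le e^{n's^4/2}-1$. Taking $s^2=\eta/\sqrt{n'}$ gives $\rho(\kappa)\ge\eta m\sqrt n/k$. This is enough when $\kappa>m/(18k^4)$.

Now suppose $\kappa\le m/(18k^4)$. We use spectra whose first $r$ power sums agree. They come from the level sets of a Chebyshev polynomial, a classical source of matching moments (compare Kong and Valiant, 2017). Let
$$\varepsilon=\max\Big\{\frac{k^4\kappa}{m},\ \frac{n^{-1/(2k)}}{18}\Big\}\le\frac1{18},\qquad x_j(\theta)=\frac{m\varepsilon}{k^2}\Big(1-\cos\frac{\theta+2\pi j}{k}\Big),\quad 0\le j\le r .$$
Independently in each region, draw $M=\sum_j\sqrt{x_j(\theta)}\,u_jv_j^T$, where $(u_j)$ and $(v_j)$ are independent uniformly distributed orthonormal $k$-frames in $\mathbb R^p$ and $\mathbb R^q$.

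For $0\le\theta\le\pi$, the smallest of the $x_j$ is $x_0$. Since $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$,
$$d_r(M)=x_0(\theta)\ge\frac{2m\varepsilon\theta^2}{\pi^2k^4},\qquad\lambda_r(M)\ge\frac{2m\varepsilon}{k^4}\ge\kappa .\tag{5}$$
The value $\theta=0$ gives the null prior.

Let $L_\theta$ be the density of $Z$ relative to pure noise. Norms and expectations of $L_\theta$ below are taken under pure noise. The Hermite expansion is $L_\theta=\sum_{l\ge0}L_{\theta,l}$, where
$$L_{\theta,l}=\sum_{|a|=2l}\frac{E(M^a)}{a!}\,\mathrm{He}_a,\qquad\|L_{\theta,l}\|_2^2=\frac{E\langle M,M'\rangle^{2l}}{(2l)!}.$$
Here $a$ is a multi-index, $M'$ is an independent copy of $M$, and odd degrees vanish by symmetry.

Independent uniform unit vectors in $\mathbb R^p$ satisfy $E(u^Tu')^{2l}\le(2l-1)!!/p^l$. Also $\{(2l-1)!!\}^2\le(2l)!$ and $(\sum_j\sqrt{x_j})^2\le k\sum_jx_j=m\varepsilon$. Applying Minkowski's inequality to the $k^2$ terms of $\langle M,M'\rangle$ gives
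$$\|L_{\theta,l}\|_2\le\varepsilon^l\qquad\text{for all real }\theta.\tag{6}$$

Both frames are invariant under signed permutations. Hence, for $|a|=2l$, the moment $E(M^a)$ is a symmetric polynomial of degree $l$ in the $x_j$, and so a trigonometric polynomial of degree at most $l$ in $\theta/k$. The maps $\theta\mapsto-\theta$ and $\theta\mapsto\theta+2\pi$ only permute the $x_j$. Thus $L_{\theta,l}$ is an even trigonometric polynomial in $\theta$ of degree at most $l/k$. In particular, it does not depend on $\theta$ when $l<k$.

Bernstein's inequality states that a trigonometric polynomial $g$ of degree $d$ satisfies $\|g'\|_\infty\le d\|g\|_\infty$. Apply it twice to $\theta\mapsto E(fL_{\theta,l})$ with $\|f\|_2=1$. This function has zero derivative at $0$, so (6) gives
$$\|L_{\theta,l}-L_{0,l}\|_2\le\tfrac12\theta^2(l/k)^2\varepsilon^l .$$
By Gaussian hypercontractivity, $\|f\|_4\le3^l\|f\|_2$ for a Hermite component of degree $2l$ (Janson, 1997, Chapter 5). Since $3\varepsilon\le1/6$ and $(l/k)^2\le(9/4)^{l-k}$ for $l\ge k$,
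$$\|L_\theta-L_0\|_4\le\tfrac12\theta^2\sum_{l\ge k}(l/k)^2(3\varepsilon)^l\le\theta^2(3\varepsilon)^k.\tag{7}$$

We also need to bound $L_0$ from below, uniformly in the dimensions. We borrow an argument used by Talagrand (2003) for partition functions. By (6),
$$E(L_0-1)^2+E\|\nabla L_0\|^2\le\sum_{l\ge1}(1+2l)\varepsilon^{2l}<\tfrac18 .$$
So the set $\mathcal A=\{L_0\ge\frac12,\ \|\nabla L_0\|\le\frac12\}$ has probability at least $1/2$. The function $\log L_0$ is convex and its gradient has norm at most one on $\mathcal A$. Hence $L_0\ge\frac12e^{-\operatorname{dist}(\cdot,\mathcal A)}$. By the Gaussian isoperimetric inequality, this distance is stochastically dominated by the positive part of a standard normal variable. Therefore $EL_0^{-2}\le4(\frac12+e^2)<36$.

Combining this with (7), the divergence in one region is
$$E\frac{(L_\theta-L_0)^2}{L_0}\le\|L_\theta-L_0\|_4^2\,(EL_0^{-2})^{1/2}\le6\theta^4(3\varepsilon)^{2k}.$$
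Choose $\theta^2=\eta n^{-1/2}(18\varepsilon)^{-k}$, which is at most $\eta$. The divergence is then at most $\eta^2/n$ in one region, and at most $e^{\eta^2}-1$ in $n$ regions. By (5),
$$\rho(\kappa)\ge n\,x_0(\theta)\ge\frac{\eta\,m\sqrt n}{9\pi^2k^4}\,(18\varepsilon)^{-r}.$$
Since $\varepsilon\le k^4\bar\kappa$, this proves the lower bound. Setting $\kappa=0$ gives (1). Note that (1) holds even when all regions are known to share one of two specified spectra.

## 4. Proof of the minimax upper bound

The sum of the squared $k\times k$ minors of $M$ vanishes exactly under the null hypothesis. We estimate it without bias, and then downweight regions with strong signals, where the estimate is noisy.

We first split the data by adding noise, as in Cai and Low (2011). Take two further independent standard normal matrices $G',G''$. Apply to $(Z,G',G'')$ an orthogonal $3\times3$ matrix with first column $(1,1,1)^T/\sqrt3$. This yields independent matrices $Z^{(1)},Z^{(2)},Z^{(3)}$ with mean $\bar M=M/\sqrt3$ and standard normal noise. Define $H=UT$, where
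$$T=m^{-k}\sum_{|I|=|J|=k}\det Z^{(1)}_{IJ}\,\det Z^{(2)}_{IJ},\qquad U=\prod_{j=0}^{r-1}\Big[1+\frac{\{d_j(Z^{(3)})-p(q-j)\}_+}{m}\Big]^{-1}.$$
By the Cauchy–Binet formula, $m^kT$ is the sum of the principal $k\times k$ minors of $Z^{(1)T}Z^{(2)}$. It is therefore invariant under simultaneous rotations.

**Lemma 2.** *Put $t_j=d_j(\bar M)/m$ and $\psi=t_r\prod_{j<r}t_j/(1+t_j)$. Then $EH\ge c\psi$ and $EH^2\le C(1+\psi^2)$. If $d_r(M)=0$, then $EH=0$.*

*Proof.* Let $a_l=\lambda_l(\bar M)/m$, write $a_A=\prod_{l\in A}a_l$, and let $e_l=\sum_{|A|=l}a_A$. Then
$$t_0\cdots t_{l-1}/l!\le e_l\le t_0\cdots t_{l-1}.\tag{8}$$
The upper bound holds because the $j$th smallest element of $A$ is at least $j$. For the lower bound, sum over ordered choices of distinct indices. After $j$ choices, the remaining $a$'s sum to at least $t_j$.

Determinants are affine in each entry, so $ET=e_k$. To bound $ET^2$, take $\bar M$ diagonal. For either copy, with noise matrix $G$,
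$$\det(\bar M+G)_{IJ}=\sum_{A\subset I\cap J}\pm(m^{|A|}a_A)^{1/2}\det G_{I\setminus A,\,J\setminus A}.$$
Multiply the expansions for the two copies, with subsets $A$ and $A'$. Write
$$K=A\cap A',\quad B=A\setminus K,\quad B'=A'\setminus K,\quad I_1=I\setminus(A\cup A'),\quad J_1=J\setminus(A\cup A').$$
Let $T_K$ collect the terms of $T$ with a given $K$. The random factor in each term is
$$\det G^{(1)}_{I_1\cup B',\,J_1\cup B'}\ \det G^{(2)}_{I_1\cup B,\,J_1\cup B}.$$
Its four index sets determine $B,B',I_1,J_1$. Distinct minors of a standard normal matrix are orthogonal in $L^2$, and those of order at most $k$ have second moment at most $k!$. So the terms of $T_K$ are orthogonal.

For given $B,B'$ there are at most $m^{2(k-|K|-|B|-|B'|)}$ choices of $(I_1,J_1)$. Hence
$$ET_K^2\le k!^2\,a_K^2\sum_{B,B'}a_Ba_{B'}\,m^{-|B|-|B'|}\le k!^2\Big(\sum_{A\supset K,\ |A|\le k}a_A\Big)^2 .$$
Summing the norms over $K$ gives $\|T\|_2\le k!\sum_{l\le k}2^le_l$. With $\Gamma=\prod_{j<r}(1+t_j)$, (8) now yields
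$$ET\ge\Gamma\psi/k!,\qquad\|T\|_2\le C\Gamma(1+\psi).$$

By Lemma 1, the $j$th bracket in $U$ is within a factor $2(1+\xi_j)$ of $1+t_j$, where $\xi_j$ has an exponential tail. Jensen's and Hölder's inequalities give $EU\ge c/\Gamma$ and $EU^2\le C/\Gamma^2$. The lemma follows because $U$ and $T$ are independent. ∎

Compute $H_i$ in each region, and reject $H_0$ if
$$\sum_iH_i>C_1\sqrt n\qquad\text{or}\qquad\max_iR_i>p(q-r)+C_1m\log(en).\tag{9}$$
For a large enough $C_1$, this test has level $\alpha$ on all of $H_0$. This follows from Chebyshev's inequality and Lemma 2 for the sum, and from Lemma 1 and a union bound for the maximum.

For the power, let $\delta_i=d_r(M_i)/(3m)$, let $\psi_i\le\delta_i$ be as in Lemma 2, and put $\Psi=\sum_i\psi_i$. If some $\delta_i\ge C_2\log(en)$ with $C_2$ large, Lemma 1 shows that the maximum rejects with probability at least $1-\alpha$. Otherwise $\max_i\psi_i\le2C_2\sqrt n$. Then $\sum_iH_i$ has mean at least $c\Psi$ and variance at most $C(n+\sqrt n\,\Psi)$. So the power is at least $1-\alpha$ once $\Psi\ge C_3\sqrt n$.

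It remains to relate $\Psi$ to $D$. On $\Theta_\kappa$, region $i$ has $t_j\ge\max\{\delta_i,\kappa/(3m)\}$ for $j<r$. If $\kappa/m\ge n^{-1/(2k)}$, this gives $\psi_i\ge(\bar\kappa/4)^r\delta_i$. Otherwise $n\bar\kappa^k=\sqrt n$, and we use $\psi_i\ge(\bar\kappa/2)^r(\delta_i-\bar\kappa)$. In both cases
$$\Psi\ge(\bar\kappa/4)^r\frac{D}{3m}-\sqrt n .$$
Thus $D\ge Cm\sqrt n\,\bar\kappa^{-r}$ suffices, which completes the proof of Theorem 1.

The auxiliary noise can be removed by replacing $H_i$ with $E(H_i\mid Z_i)$, which has the same mean and no larger variance. When $q=r+1$, keeping the noise allows exact calibration. Under $H_0$, reflecting the rows of $Z^{(1)}$ in a null vector of $M$ preserves its law and changes the sign of $T$. The $H_i$ are then independent and symmetric, so their sum can be calibrated by sign flips.

## 5. Proof of the rate for likelihood ratio statistics

Let $q=2$ and $r=1$. We begin with the $\chi^2$-test. Its level follows from the stochastic dominance proved by Katiyar and Zhao (2021), and its critical value is at most $n\nu+C\sqrt{np}$. For a region with $\omega=\lambda_1(M)$ and $d=\lambda_2(M)$, we will show that
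$$ER\ge\nu+d/4-C\min(\sqrt p,\,p/\omega),\qquad\operatorname{Var}R\le C(p+d).\tag{10}$$
The upper bound in Theorem 2 then follows from Chebyshev's inequality.

Since $\sqrt R$ is a 1-Lipschitz function of $Z$, the Gaussian Poincaré inequality gives $\operatorname{Var}R\le4ER$. Lemma 1 now gives the variance bound. It also gives $ER\ge p+d/2-C_0\sqrt p$, which proves the mean bound unless $d\le4C_0\sqrt p$ and $\omega\ge8C_0\sqrt p$.

In that remaining case, rotate so that $\mu_1\perp\mu_2$, $\|\mu_1\|^2=\omega$ and $\|\mu_2\|^2=d$. Put $W=\|X\|^2$, $g=X^TY/\|X\|$ and $V=\|Y\|^2-g^2$. The characteristic equation of $Z^TZ$ gives
$$(W-R)(V-R)=g^2R,\qquad R\le\min(W,V).$$
Given $X$, the variables $g^2\sim\chi^2_1(\delta)$ and $V\sim\chi^2_\nu(d-\delta)$ are independent, where $\delta=(\mu_2^TX)^2/W$. The component of $X$ along $\mu_2$ is centred, so comparison with the central case gives $E\delta\le d/p$. Hence $EV\ge\nu+d/2$ and $E(g^2V)\le Cp$.

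On the event $W-V\ge\omega/4$ we have $V-R\le4g^2V/\omega$, which contributes at most $Cp/\omega$ to $E(V-R)$. Now $E(W-V)\ge\omega/2$, and the fourth central moments of $W$ and $V$ are at most $C(p+\omega)^2$. So the complementary event has probability at most $C(p+\omega)^2/\omega^4$. Also $\|V-R\|_2\le C\sqrt p$ by (2) and Lemma 1. By the Cauchy–Schwarz inequality, this event contributes at most $C\sqrt p\,(p+\omega)/\omega^2\le Cp/\omega$. This proves (10).

We turn to the lower bound. By (3), the null law is approximately $\chi^2_\nu$ tilted downwards by an unknown amount $u>0$. We will show that a small upward tilt is almost a signed mixture of these laws, with bounded total weight. The duality between polynomial extrapolation and priors is in the spirit of Lepski et al. (1999) and of the orthant bound of Blanchard et al. (2018).

Let $n\ge2$ and
$$J=\lceil C_4\log(en)\rceil,\qquad u_0=\min\Big\{\frac{10^{-5}}{J^5},\ \frac{\sqrt\nu}{\kappa+1}\Big\},\qquad\tau=\frac{u_0}{2J^2},\qquad\sigma^2=\frac1{1-2\tau/\sqrt\nu}.$$
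Choose the absolute constant $C_4$ so that $2e^{-J}\le n^{-2}$, and so that $|z|>J$ has probability at most $n^{-2}$ under every $P_\omega$ and under $\sigma^2\chi^2_\nu$. This is possible by Lemma 1, (2) and $\sigma^2\le1+1/\sqrt\nu$.

**Lemma 3.** *If $|h|\le n^2$ and $|\int h\,dP_\omega|\le1$ for all $\omega\ge\kappa$, then $|Eh(\sigma^2\chi^2_\nu)|\le300$.*

*Proof.* Set $h$ to zero where $|z|>J$. This changes each expectation by at most one. Let $h_j=\int h\gamma z^j$, and let $F$ be the Taylor polynomial of degree $J$ at zero of $u\mapsto\int h\gamma(1-uz)^{1/2}$. The corresponding polynomial for the exponent $-1/2$ is $F-2uF'$.

The Taylor coefficients of $(1-x)^{\pm1/2}$ are at most one in absolute value, and $u_0J\le1/4$. For $u\le u_0$, each remainder is thus at most $n^2\sum_{j>J}4^{-j}\le1/3$. By (3),
$$\big|N\,E\{h(R)\mid W=w\}-F(u)-b\{F(u)-2uF'(u)\}\big|\le1.\tag{11}$$

Write $\|F\|=\max_{[0,u_0]}|F|$. Markov's inequality states that a polynomial of degree at most $J$ on $[0,u_0]$ satisfies $\|F'\|\le(2J^2/u_0)\|F\|$. That is, $\|F'\|\le\|F\|/\tau$. With (4), this gives
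$$b\,|F-2uF'|\le2u_0(1+4J^2)\|F\|\le\|F\|/4 .$$
After changing the sign of $h$ if necessary, it also gives an interval $\mathcal I\subset[0,u_0]$ of length $\tau/4$ on which $F\ge\frac34\|F\|$.

Let $u_1$ be the midpoint of $\mathcal I$, and take $\omega=\sqrt\nu/u_1-1\ge\kappa$. Then $E(W-\nu)=\sqrt\nu/u_1$. By (2), with probability at least $1-n^{-2}$, the relative deviation of $W-\nu$ from its mean is at most
$$2\sqrt{3u_0J}+2u_0J\le6\sqrt{u_0J}.$$
On this event $|u-u_1|\le12u_0\sqrt{u_0J}\le\tau/8$, so $u\in\mathcal I$. Since $1/2\le N\le2$, (11) gives $E\{h(R)\mid W\}\ge\|F\|/4-2$ there. Taking expectations,
$$2\ge\int h\,dP_\omega\ge(1-n^{-2})\|F\|/4-3,$$
and hence $\|F\|\le27$.

For $j\le J$ we have $F^{(j)}(0)=h_j\prod_{i=0}^{j-1}(i-\frac12)$, and the product is at least $1/4$ in absolute value. Repeated use of Markov's inequality gives $|h_j|\tau^j\le108$. Finally, $\sigma^2\chi^2_\nu$ has density $\gamma e^{\tau z}/\int\gamma e^{\tau z}$, and the denominator is at least one by Jensen's inequality. Expanding the exponential,
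$$|Eh(\sigma^2\chi^2_\nu)|\le\sum_{j\le J}\frac{|h_j|\tau^j}{j!}+n^2\sum_{j>J}(\tau J)^j\le108e+1 .$$
Undoing the truncation adds at most one. ∎

We next realize $\sigma^2\chi^2_\nu$ by an alternative. Put $s^2=\sigma^2-1\ge2\tau/\sqrt\nu$. Let $M=M_0+sG'$, where $G'$ is standard normal and $M_0$ has rank one with $\lambda_1(M_0)=\omega$. Then $R/\sigma^2\sim P_{\omega/\sigma^2}$ and $d_1(M)/s^2\sim P_{\omega/s^2}$. Both laws tend to $\chi^2_\nu$ in total variation as $\omega\to\infty$, and $P(\chi^2_\nu\ge\nu/2)\ge1/12$ by the Paley–Zygmund inequality.

Take $\omega$ large and condition on $\lambda_1(M)\ge\kappa$, an event whose probability tends to one. We obtain a prior $\Pi$ such that
$$\Pi\{d_1(M)\ge\tau\sqrt\nu\}\ge1/13,$$
and such that the resulting law $Q$ of $R$ is within $n^{-2}$ of $\sigma^2\chi^2_\nu$ in $L^1$. Thus Lemma 3 holds for $Q$ with the bound $301$.

Identify laws with their densities, and consider the set of all
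$$\sum_jc_jP_{\omega_j}+e,\qquad\omega_j\ge\kappa,\quad\sum_j|c_j|\le400,\quad\|e\|_1\le400/n^2,$$
where the sum is finite. This set is convex and has nonempty interior in $L^1$. If it did not contain $Q$, the Hahn–Banach theorem would give a nonzero bounded $h$ with
$$\int h\,dQ\ge400\Big(\sup_{\omega\ge\kappa}\Big|\int h\,dP_\omega\Big|+\frac{\|h\|_\infty}{n^2}\Big).$$
Scaling the bracket to one contradicts the bound $301$. So $Q$ has such a representation, that is,
$$Q+\sum_jc_j^-P_{\omega_j}=\sum_jc_j^+P_{\omega_j}+e .$$

For $n>20$, normalize the positive measures on the two sides, omitting $e$. The right side comes from a null prior. The left side comes from a prior that gives weight at least $1/401$ to $\Pi$. The two laws of $R$ differ by at most $400/n^2$ in total variation. Using the priors independently in all regions, the laws of $(R_1,\dots,R_n)$ differ by at most $400/n$.

Under the second prior, each region has $d_1(M_i)\ge\tau\sqrt\nu$ with probability at least $1/(13\cdot401)$. By Chebyshev's inequality, $D\ge cn\tau\sqrt\nu$ with probability at least $1-C/n$. Consequently, for all $n$ above a threshold depending only on $\alpha$,
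$$\rho_R(\kappa)\ge cn\tau\sqrt\nu\ge\frac{c\,n\min(\sqrt p,\,p/\kappa)}{\log^7(en)} .$$
The bound $\rho_R(\kappa)\ge\rho(\kappa)\ge c\sqrt{np}$ from Theorem 1 covers the smaller $n$ and the other term of $\bar\rho$. This completes the proof of Theorem 2.

## 6. Numerical illustration

When $p=3$ and $q=2$, the loss of information can be seen exactly. If the rows of $M$ are independent $\mathrm N(0,\Sigma-I_2)$, then $S=Z^TZ$ is Wishart, with density proportional to $\exp\{-\operatorname{tr}(\Sigma^{-1}S)/2\}$ on the positive definite matrices. Translating $S$ by $yI_2$ gives the classical formula
$$P(R>y)=\exp\{-y\operatorname{tr}(\Sigma^{-1})/2\}.$$

Consider two ways of generating the regions independently.

- **Null:** $\mu_1\sim\mathrm N(0,2I_3)$ and $\mu_2=0$, so that $\Sigma=\operatorname{diag}(3,1)$.
- **Alternative:** $\mu_1$ and $\mu_2$ are independent $\mathrm N(0,I_3/2)$, so that $\Sigma=\frac32I_2$.

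In both cases $\operatorname{tr}(\Sigma^{-1})=4/3$, so the $R_i$ are independent exponential variables with mean $3/2$. Yet under the alternative, proportionality fails in every region, and the same formula shows that $d_1(M_i)$ is exponential with mean $1/2$.

No level-$\alpha$ test based on the $R_i$ therefore has average power above $\alpha$ against this alternative, whatever $n$ is. Together with Theorems 1 and 2, this shows that $\rho_R(0)\asymp n$ when $p=3$. The 5% $\chi^2$-test has average power $P\{\chi^2_{2n}>\frac43\chi^2_{2n}(0.95)\}$, where $\chi^2_{2n}(0.95)$ is the 95% quantile. This is about 1.8% for $n=1$ and 0.3% for $n=10$, and it tends to zero. The power of test (9) tends to one.

Table 1 lists the rates for proportionality. The degrees-of-freedom rate $\sqrt{np}$ is attainable as soon as every region has strength of order $\sqrt p$. Tests based on the likelihood ratio statistics alone need strength $\sqrt{np}$, up to logarithmic factors, to attain it.

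**Table 1.** Order of the smallest detectable $D$ for $q=2$, $r=1$. The last column is exact up to a factor $\log^7(en)$.

| Signal strength | All tests | Tests using only $R_1,\dots,R_n$ |
|---|---|---|
| $\kappa\le n^{-1/4}\sqrt p$ | $n^{3/4}\sqrt p$ | $n\sqrt p$ |
| $n^{-1/4}\sqrt p\le\kappa\le\sqrt p$ | $\sqrt n\,p/\kappa$ | $n\sqrt p$ |
| $\sqrt p\le\kappa\le\sqrt{np}$ | $\sqrt{np}$ | $np/\kappa$ |
| $\kappa\ge\sqrt{np}$ | $\sqrt{np}$ | $\sqrt{np}$ |
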